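# WHICH AMBIGUOUS RISK MEASURES ARE TRACTABLE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which measures of risk can be evaluated and optimized efficiently when the probabilities of finitely many return scenarios are ambiguous. For law-invariant coherent risk measures that are computable and smooth on polynomially many polyhedral cells of the probability simplex, a dichotomy is proved: the worst-case risk over a polytope is computable in polynomial time if the measure is quasi-concave on every cell, and is NP-hard to compute otherwise. A curvature index $\kappa$ quantifies the difficulty. Accuracy $\epsilon$ requires $\Omega(\epsilon^{-\kappa/2})$ convex subproblems, and the strong exponential time hypothesis excludes any smaller exponent for the running time. Objectives that combine the mean with an arbitrary computable convex penalty on deviations from the mean are classified completely. Only quadratic penalties and an explicit family of exponential ones escape NP-hardness, and for all the others a new line search attains the optimal number $\Theta(\epsilon^{-1/2})$ of convex subproblems. Over a Kullback–Leibler ball, in contrast, every coherent measure defined by finitely many piecewise polynomial moment conditions is tractable.

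**Key words.** worst-case risk, distributional ambiguity, portfolio selection, complexity dichotomy, quasi-concavity

**AMS subject classifications.** 91G70, 90C17, 90C26, 90C60

## 1. Introduction

An investor who does not trust an estimated return distribution may choose the portfolio whose largest risk over a set of plausible distributions is smallest. For the usual measures of risk, this is a convex problem in the portfolio. Its objective, however, is a maximum over distributions, and convexity in the portfolio does not make that maximum easy to compute.

Calafiore in [5] met this difficulty for discrete distributions in a Kullback–Leibler (KL) ball. The variance is concave in the scenario probabilities, so its worst case is one convex program. The absolute deviation is not concave, and [5] treats it by placing a grid on the mean and solving a convex program at each grid point. This contrast raises three questions. Is the grid necessary? What distinguishes the variance? Does the answer depend on the ambiguity set?

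Later work has identified many tractable cases; see the survey [14]. Postek, den Hertog, and Melenberg in [19] derive robust counterparts for a list of measures by exploiting concavity in the probabilities. Li in [16] obtains closed forms for law-invariant coherent measures when only the mean and variance are specified, and Gao et al. in [7] develop convex variational formulations of worst-case risk. Acciaio and Svindland in [1] show that convex law-invariant risk functions need not be concave in the distribution. Hardness results such as [9] draw their difficulty from a high-dimensional support and a complicated loss function. To our knowledge, there is no classification of the risk measures themselves, even for a linear portfolio and an explicit list of scenarios.

We give such a classification. The risk measure is fixed, and the scenarios and the ambiguity set form the input.

- If a level set of the measure curves the wrong way in $\kappa$ directions at a single smooth point, then $\Omega(\epsilon^{-\kappa/2})$ convex subproblems are necessary. For a computable measure the problem over polytopes is then NP-hard, and the strong exponential time hypothesis (SETH) excludes any smaller exponent for the running time (Theorem 3.1).
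- For piecewise smooth coherent measures, in the sense of section 4, this is the only obstruction to polynomial time (Theorem 4.1).
- For mean–deviation objectives with a computable convex penalty, no smoothness is needed. We list all the tractable cases (Theorem 5.1) and give an algorithm with an optimal number of subproblems for the rest (Theorem 5.2). The absolute deviation and the semivariance are NP-hard.
- Over a KL ball alone, the obstruction disappears for a large algebraic class of measures (Theorem 6.1).

The closest antecedents of our lower bounds are in global optimization. Pardalos and Vavasis in [18] prove that quadratic programming with one negative eigenvalue is NP-hard. Matsui in [17] does the same for a product of two linear functions and for related fractional problems. We borrow their idea of placing exponentially many candidate solutions on a parabola, and combine it with the relaxations of Sherali and Adams [22] to reach arbitrary curved surfaces with the sharp precision. Vavasis in [24] gives an approximation scheme with exponent $\kappa/2$ for quadratic objectives. The dichotomy of Bodirsky, Jonsson, and von Oertzen [4] concerns arbitrarily many copies of a nonconvex constraint, whereas only one copy is available here.

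Section 2 gives the definitions, and section 3 relates complexity to curvature. Sections 4 and 5 contain the two classifications. Section 6 treats KL balls, section 7 gives examples, and section 8 concludes. The longer proofs are in the appendices.

**1.1. Notation.** Vector inequalities hold entrywise, and $\Pi=\{\pi\in\mathbb R^T:\pi\ge0,\ \mathbf 1^\top\pi=1\}$. Interiors, gradients, and Hessians are taken relative to the affine hull of $\Pi$. Implied constants may depend on the risk measure.

## 2. Preliminaries

Let $r(1),\dots,r(T)\in\mathbb R^n$ be scenarios for the returns of $n$ assets. A portfolio $x$ in a polytope $\mathcal X$ has returns $w_k(x)=r(k)^\top x$, and its mean return under $\pi\in\Pi$ is $\mu=w^\top\pi$. A *risk functional* $R(w,\pi)$ is a real function, defined for every $T$, that depends only on the distribution giving mass $\pi_k$ to $w_k$.

For a nonempty compact convex ambiguity set $\mathcal P\subseteq\Pi$, the *evaluation problem* and the *portfolio problem* are

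$$R_{\rm wc}(w)\doteq\sup_{\pi\in\mathcal P}R(w,\pi),\qquad \min_{x\in\mathcal X}R_{\rm wc}(w(x)).$$

Both values are to be computed within an additive error $\epsilon\in(0,1/2)$. Portfolio returns lie in a fixed interval $[-W,W]$, $W\ge1$. Our algorithms work for every fixed $W$, and our lower bounds hold for some fixed $W$.

**2.1. Models of computation.** In the *bit model*, all data are rational. Except in section 6, $\mathcal P$ is a polytope given by linear inequalities. The *size* of an instance is its bit length plus $\log(1/\epsilon)$. A function is *computable* if its value at a rational argument can be approximated within $2^{-b}$ in time polynomial in $b$ and the length of the argument. SETH [11] asserts that there is no $\delta>0$ such that, for every $l$, satisfiability of $l$-CNF formulas in $N$ variables can be decided in time $O(2^{(1-\delta)N})$.

A computable convex Lipschitz function can be minimized over a rational polytope in polynomial time [8, section 4.3]. Hence, when $R$ is convex and uniformly Lipschitz in $w$, polynomial evaluation gives a polynomial algorithm for the portfolio problem. Conversely, evaluation is the case where $\mathcal X$ is a point.

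In the *oracle model*, $R$ and $w$ are known and $\mathcal P$ is not. A deterministic algorithm submits any upper semicontinuous concave function $\psi:\Pi\to\mathbb R\cup\{-\infty\}$ and receives a maximizer of $\psi$ over $\mathcal P$. We count these *convex subproblems*. Each grid point in the method of [5] is one of them.

**2.2. The convexity index.** Fix a rational $w$. Consider a point $\pi>0$ near which $R(w,\cdot)$ is $C^\infty$ with nonzero gradient. The *restricted Hessian* there is the form $h^\top\nabla^2R\,h$ on the subspace $\{h:\mathbf 1^\top h=0,\ \nabla R^\top h=0\}$. Let $\kappa(R,w)$ be its largest number of positive eigenvalues over all such points, or zero if there are none. The *convexity index* of $R$ is

$$\kappa(R)\doteq\sup_{T,w}\kappa(R,w).$$

The following notion expresses the same curvature without derivatives.

DEFINITION 2.1. *A notch of order $\kappa$ consists of a rational vector $w$, a rational number $c$, a constant $a>0$, a rational affine map $\pi(s,y)$ from $[0,1]^\kappa\times[-1,1]$ to the positive probability vectors, and a strongly convex function $q:[0,1]^\kappa\to[-\frac12,\frac12]$, such that*

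$$
\begin{aligned}
R(w,\pi(s,y))-c&\ge a\,(q(s)-y)\quad\text{if }y\le q(s),\\
R(w,\pi(s,y))-c&\le a\,(q(s)-y)\quad\text{if }y\ge q(s).
\end{aligned}\tag{2.1}
$$

*The notch is smooth if $q$ is $C^\infty$.*

If $\kappa(R)\ge\kappa\ge1$, then $R$ has a smooth notch of order $\kappa$. To see this, take rational $\pi^\circ,h_1,\dots,h_\kappa$ close to a point and to a basis of a subspace on which the restricted Hessian is positive definite. Take a rational direction $v$ with $\nabla R^\top v>0$, and set

$$\pi(s,y)=\pi^\circ+\delta_1\sum_is_ih_i-\delta_2yv.$$

Choose rational $\delta_1\ll\delta_2\ll1$ and a rational $c$ sufficiently close to $R(w,\pi^\circ)$. The implicit function theorem represents the level $R=c$ as a graph $y=q(s)$. The Hessian of $q$ is a positive multiple of $\nabla^2R$ on the tangent vectors of this graph, so it is positive definite.

## 3. Bounding the complexity by the index

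Our first result applies to every risk functional.

THEOREM 3.1. *Suppose that $R$ has a notch of order $\kappa\ge1$.*

1. *Evaluation requires $\Omega(\epsilon^{-\kappa/2})$ convex subproblems.*
2. *If the notch is smooth and $R$ is computable, evaluation is NP-hard. Under SETH, it cannot be performed in time $\mathrm{poly}(\mathrm{size})\,\epsilon^{-\sigma}$ for any $\sigma<\kappa/2$. Both statements hold with portfolio returns drawn from a fixed finite set.*

Part 2 is proved in Appendix A. The proof of part 1 resembles the hiding-set argument of [13].

*Proof of part 1.* Take a grid of at least $h^{-\kappa}$ points $s_i\in[0,1]^\kappa$ with spacing $h$, and let $z_i=\pi(s_i,q(s_i))$. Define

$$\mathcal P_0=\operatorname{conv}\{(z_i+z_j)/2:\ i\ne j\},\qquad \mathcal P_i=\operatorname{conv}(\mathcal P_0\cup\{z_i\}).$$

By strong convexity, the midpoints come from the convex region $y\ge q(s)+b_0h^2$, for a constant $b_0>0$. The worst-case risk is therefore at most $c-ab_0h^2$ on $\mathcal P_0$, and at least $c$ on each $\mathcal P_i$.

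Let $\psi$ be a query. The convex set $C=\{\psi>\max_{\mathcal P_0}\psi\}$ misses $\mathcal P_0$. Suppose that it meets both $\mathcal P_i$ and $\mathcal P_j$, $i\ne j$, in points

$$p=\lambda z_i+(1-\lambda)u,\qquad p'=\lambda'z_j+(1-\lambda')u',\qquad u,u'\in\mathcal P_0.$$

Then $\lambda,\lambda'>0$. The point $(\lambda'p+\lambda p')/(\lambda+\lambda')\in C$ is a convex combination of $u$, $u'$, and $(z_i+z_j)/2$, so it lies in $\mathcal P_0$, a contradiction.

An answer that is correct for $\mathcal P_0$ is thus correct for all but at most one $\mathcal P_i$. If $ab_0h^2=3\epsilon$, at least $h^{-\kappa}$ queries are needed. $\square$

*Remark 1 (the hard ambiguity sets are of a standard type).* After scaling, any linear inequality in $\pi$ is a bound on the expected return of an additional asset. Hardness therefore holds for interval bounds on expected returns, a form of uncertainty used in [23]. Shifting the additional returns downward makes these assets worse than the first one in every scenario. For monotone $R$, the long-only portfolio problem is then hard as well. The polytopes of Appendix A can also be placed inside a KL ball of any fixed radius $d>0$, so adding such a constraint does not help.

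Away from degenerate points, the exponent $\kappa/2$ is correct for every functional. Fix a rational $w$. Let $\mathcal G$ be the set of $\pi>0$ near which $R(w,\cdot)$ is $C^\infty$ and either is constant or has nonzero gradient and a restricted Hessian of constant rank. This set is open and dense among the points of smoothness, so the notch of section 2.2 can be placed inside it.

PROPOSITION 3.2. *Let $Z\subset\mathcal G$ be compact. For ambiguity sets $\mathcal P\subseteq Z$, evaluation needs only $O(\epsilon^{-\kappa(R,w)/2}\log(1/\epsilon))$ convex subproblems. The constant depends on $R$, $w$, and $Z$.*

The proof is in Appendix B.

## 4. Classifying coherent risk measures

Let $R$ come from a law-invariant coherent risk measure [2] on the bounded random variables of an atomless probability space. We call $R$ *piecewise smooth* if the following hold.

- For each rational $w$, one can list in polynomial time full-dimensional rational polytopes, called *cells*, that cover $\Pi$.
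- $R(w,\cdot)$ is $C^\infty$ in the interior of each cell.
- $R$ is computable, and so is its gradient in these interiors.

Examples are the conditional value-at-risk (CVaR), coherent expectiles, and coherent mean–semideviations of integer order, all with rational parameters. The cells specify the position of the quantile, the expectile, or the mean among the outcomes. The class is closed under finite rational convex combinations, by intersecting cells.

THEOREM 4.1. *A piecewise smooth law-invariant coherent risk measure satisfies exactly one of the following.*

1. *$\kappa(R)=0$. Then $R(w,\cdot)$ is quasi-concave in the interior of every cell, and the evaluation and portfolio problems over polytopes are solvable in polynomial time.*
2. *$\kappa(R)\ge1$. Then quasi-concavity fails in the interior of some cell, and both problems are NP-hard, even for long-only portfolios and interval bounds on expected returns. The bounds of Theorem 3.1 hold for every integer $1\le\kappa\le\kappa(R)$.*

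See Appendix C for the proof. The dividing property is weaker than concavity. For instance, an expectile is a ratio of linear functions on each cell, so it falls in the first case.

## 5. The worst-case deviation-based risk

For a convex function $g:\mathbb R\to\mathbb R$ and a rational $\gamma$, define

$$\Upsilon(w,\pi)\doteq\sum_{k=1}^T\pi_k\,g(w_k-\mu)-\gamma\mu .$$

The two objectives of [5] correspond to $g(t)=t^2$ and $g(t)=|t|$. This whole family can be classified without assuming coherence or smoothness.

THEOREM 5.1. *Let $g$ be convex and computable on bounded intervals. The evaluation and portfolio problems for $\Upsilon$ over polytopes are solvable in polynomial time if*

1. *$g$ is a polynomial of degree at most two, or*
2. *$g(t)=Ae^{\alpha t}+b_1t+b_0$, with $A>0$, $\alpha\ne0$, and $A\alpha^2+2\alpha\gamma\ge0$.*

*In every other case, evaluation is NP-hard, even when $w$ has at most four distinct entries, and it requires $\Omega(\epsilon^{-1/2})$ convex subproblems. In these cases, if $g$ is $C^\infty$ outside a finite set, SETH also excludes time $\mathrm{poly}(\mathrm{size})\,\epsilon^{-\sigma}$ for every $\sigma<1/2$.*

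The proof is in Appendix D. Its idea is that a change in the mean multiplies a change in the expected slope $\sum_k\pi_kg'(w_k-\mu)$. This product creates a notch unless $1,t,g,g'$ are linearly dependent, and such a dependence forces $g$ to be quadratic or exponential.

**5.1. An optimal line search.** Theorem 5.1 shows that a search cannot be avoided. The lower bound is attained by searching over a combination of the mean and the expected slope.

Let $I=[\min_kw_k,\max_kw_k]$ have length $\Delta>0$. Define

$$G_\pi(\theta)=\sum_k\pi_kg(w_k-\theta)-\gamma\theta .$$

Let $L>0$ be a common Lipschitz constant of these convex functions on $I$. For the absolute deviation, $L=1+|\gamma|$ will do. With $\lambda=L/\Delta$, set

$$\Upsilon_z(\pi)\doteq\min_{\theta\in I}\big\{G_\pi(\theta)+(z-\lambda\theta)(w^\top\pi-\theta)\big\}.\tag{5.1}$$

This is a minimum of affine functions of $\pi$, so it is concave.

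**Algorithm 1 (line search).**

1. Divide the interval $\lambda I+[-L,L]$ into $N=\lceil\frac34\sqrt{L\Delta/\epsilon}\,\rceil$ equal parts.
2. For the midpoint $z$ of each part, maximize $\Upsilon_z$ over $\mathcal P$.
3. Return the maximizer with the largest value.

THEOREM 5.2. *For every convex $g$ and every compact convex $\mathcal P$, Algorithm 1 returns a distribution whose risk is within $\epsilon$ of the worst case.*

*Proof.* The choice $\theta=\mu$ in (5.1) gives $\Upsilon_z\le\Upsilon$. Let $p\in[-L,L]$ be a subgradient of $G_\pi$ on $I$ at $\mu$. Writing $u=\theta-\mu$, we have

$$\Upsilon_z(\pi)\ge\Upsilon(w,\pi)+\min_u\{(p+\lambda\mu-z)u+\lambda u^2\}
=\Upsilon(w,\pi)-\frac{(z-\lambda\mu-p)^2}{4\lambda}.$$

The search interval has length $3L$ and contains $\lambda\mu+p$. Some midpoint is thus within $3L/(2N)\le2\sqrt{\lambda\epsilon}$ of this number. Applying this to a worst-case $\pi$ proves the claim. $\square$

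For computable $g$ and polytopic $\mathcal P$, each subproblem can be solved to accuracy $\epsilon$ in polynomial time. The total time is $\mathrm{poly}(\mathrm{size})\,\epsilon^{-1/2}$.

## 6. Computing the worst-case risk over a KL ball

For a rational $\eta>0$ in $\Pi$ and a rational $d>0$, let

$$\mathcal K(\eta,d)=\{\pi\in\Pi:\ \mathrm{KL}(\pi,\eta)\le d\},\qquad \mathrm{KL}(\pi,\eta)=\sum_k\pi_k\log(\pi_k/\eta_k).$$

Call $R$ *algebraic* if there is a fixed map $V:\mathbb R\times\mathbb R^m\times\mathbb R\to\mathbb R^l$ such that

$$R(w,\pi)\ge t\iff\exists\,\theta\in\mathbb R^m:\ \sum_k\pi_kV(w_k,\theta,t)\ge0,$$

where $V$ is polynomial on each piece of a finite semialgebraic partition, with all coefficients rational. For a piecewise polynomial $g$ with rational data, $\Upsilon$ is algebraic, with

$$V=(w_k-\theta,\ \theta-w_k,\ g(w_k-\theta)-\gamma\theta-t).$$

The examples of section 4 are algebraic too, with $\theta$ listing the quantiles, expectiles, means, and semideviations involved.

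We also assume that, for a constant $L$ and all $\delta\in[0,1]$,

$$|R|\le L,\qquad R(w,\pi')\ge R(w,\pi)-L\delta\quad\text{whenever }\pi'\ge(1-\delta)\pi.\tag{6.1}$$

This holds for $\Upsilon$, which is Lipschitz in $\pi$ in the $\ell_1$ norm. It holds for every law-invariant coherent measure by (C.1) below.

THEOREM 6.1. *If $R$ is algebraic and satisfies (6.1), its worst case over $\mathcal K(\eta,d)$ is computable in polynomial time.*

*Proof.* Write $v(d)$ for the worst-case value, and let $\eta_{\min}=\min_k\eta_k$. We may assume $d\le1+\log(1/\eta_{\min})$, since at that radius the ball is already $\Pi$. If $\pi\in\mathcal K(\eta,(1+\delta)d)$, then $(\pi+\delta\eta)/(1+\delta)\in\mathcal K(\eta,d)$. Hence

$$v((1+\delta)d)\le v(d)+L\delta.\tag{6.2}$$

Take $L$ to be a positive integer and $\delta=\epsilon/(2L)$.

For vectors $V_k\in\mathbb R^l$, the minimax theorem on the compact set $\Pi$ gives the standard identity

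$$\min\Big\{\mathrm{KL}(\pi,\eta):\sum_k\pi_kV_k\ge0\Big\}=\sup_{\lambda\ge0}\Big(-\log\sum_k\eta_ke^{\lambda^\top V_k}\Big),$$

with value $+\infty$ if the constraints are infeasible. So $R\ge t$ somewhere on $\mathcal K(\eta,d)$ if and only if

$$\exists\theta\ \ \forall\lambda\ge0:\quad\sum_k\eta_k\exp\big(\lambda^\top V(w_k,\theta,t)\big)\ge e^{-d}.\tag{6.3}$$

Choose a rational $\tau$ of polynomial length and a polynomially bounded integer $H$ with

$$e^{-(1+\delta)d}+e^{-H}\le\tau\le e^{-d}-e^{-H},\qquad\eta_{\min}e^H\ge1.$$

Replacing $e^u$ by $\min(e^u,e^H)$ does not affect (6.3), for any radius. This truncated function is uniformly within $e^{-H}$ of a function $E(u)$ that is zero for $u<-H$, a Taylor polynomial of degree $O(H)$ on $[-H,H]$, and constant for $u>H$. Consider the sentence

$$\exists\theta\ \ \forall\lambda\ge0:\quad\sum_k\eta_kE\big(\lambda^\top V(w_k,\theta,t)\big)\ge\tau.\tag{6.4}$$

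It is true if $v(d)>t$. If it is true, then $v(d)\ge t-\epsilon/2$ by (6.2).

The pieces of $E$ and $V$ used in (6.4) are determined by the signs of $O(T)$ polynomials of bounded degree in $m+l$ variables. For a fixed number of variables, realizable sign patterns can be listed, and first-order sentences decided, in time polynomial in the number, degrees, and bit lengths of the polynomials [20]. On each pattern the sum in (6.4) is one polynomial of degree $O(H)$. Thus (6.4) is decidable in polynomial time, and bisection on $t$ completes the proof. $\square$

## 7. Examples

*Semideviations.* Let $R=-\mu+\omega\,\Gamma^{1/p}$, where $\Gamma=\sum_k\pi_kg(w_k-\mu)$, $g(t)=(-t)_+^p$, $p\ge1$ is an integer, and $\omega\in(0,1]$ is rational. As in Appendix D, choose four nonzero rational returns of both signs for which $\mathbf 1,w,g(w),g'(w)$ are independent. Choose $\pi>0$ with mean zero. In a direction $h$ with $\mathbf 1^\top h=0$ and $w^\top h=1$,

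$$D\Gamma[h]=h^\top g(w)-\pi^\top g'(w),\qquad D^2\Gamma[h,h]=-2h^\top g'(w)+\pi^\top g''(w).$$

Choose $h^\top g(w)$ so that $DR[h]=0$, and then take $h^\top g'(w)$ sufficiently negative. This gives $D^2R[h,h]>0$. The measure is therefore NP-hard over polytopes, although it is polynomial over KL balls.

*Mixtures of expectiles.* Write $\ell=-w$ for the loss. For $\beta\ge0$, the expectile $e_\beta$ is the solution of $e=\mathbf E\ell+\beta\,\mathbf E(\ell-e)_+$. It is coherent [3], and its definition gives

$$e_\beta=\max_S\frac{\mathbf E\ell+\beta\,\mathbf E[\ell\,1_S]}{1+\beta\,\pi(S)},\tag{7.1}$$

where $S$ ranges over the at most $T+1$ sets $\{\ell>t\}$. Let $R=\sum_{j=0}^m\omega_je_{\beta_j}$, with $m\ge1$, rational $0\le\beta_0<\dots<\beta_m$, and positive rational weights summing to one. We show that its complexity exponent is $m/2$.

For the lower bound, discretize the uniform distribution finely and perturb it slightly. We obtain expectiles that are distinct and are not atoms, with at least two atoms in each of the $m+2$ intervals they determine. The masses and first moments of these groups can be varied freely, subject to total mass one.

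Locally $e_{\beta_j}=N_j/D_j$, as in (7.1). For $\beta_j>0$ we may prescribe

$$N_j=N_j^\circ+(1-e_j^\circ)s_j,\quad D_j=D_j^\circ-s_j,\qquad\text{so that}\quad e_{\beta_j}=e_j^\circ+\frac{s_j}{D_j^\circ-s_j}.$$

If $\beta_0=0$, prescribe $\mathbf E\ell=e_0^\circ+s_0$. In the variables $s$, the gradient of $R$ is positive. The Hessian is diagonal, with positive entries except possibly a zero in the first. Hence $\kappa(R)\ge m$.

For the upper bound, shift the losses so that $\ell\ge1$. Enumerate the sets in (7.1), and absorb $\omega_j$ into $N_j$. The Cauchy–Schwarz inequality gives a homogeneous form of the quadratic transform of [21]:

$$\sum_j\frac{N_j}{D_j}=\max_{z>0,\ z_0=1}\frac{\big(\sum_jz_j\sqrt{N_j}\big)^2}{\sum_jz_j^2D_j}.$$

All $N_j,D_j$ lie between positive constants, so the maximizer is a stationary point in a fixed compact subset of $(0,\infty)^m$. A grid of spacing $\sqrt\epsilon$ therefore loses $O(\epsilon)$. For fixed $z$, the numerator is concave in $\pi$ and the denominator is affine, so bisection applies. In total, $O(T^{m+1}\epsilon^{-m/2}\log(1/\epsilon))$ convex subproblems suffice.

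Every positive multiple of $1/2$ is thus the exponent of a coherent measure. The case $m=1$, $\beta_0=0$ shows that trading off an expectile against the mean turns a polynomial problem into an NP-hard one.

## 8. Conclusions

For piecewise smooth coherent measures, tractability under polyhedral ambiguity is decided by the curvature of the level sets in the probabilities. Among mean–deviation objectives with a computable convex penalty, only the variance and certain exponential penalties are tractable, unless P = NP. For the absolute deviation, a search like that of [5] is unavoidable over general ambiguity sets, and its optimal length is of order $\epsilon^{-1/2}$.

Two questions remain. The tractable half of Theorem 4.1 does not cover measures whose smooth pieces meet along curved surfaces. We also do not know whether the exponent in Proposition 3.2 remains valid near points where the rank of the restricted Hessian changes.

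## Appendix A. Proof of Theorem 3.1, part 2

**A.1. A polytope that encodes a formula.** Take an $l$-CNF formula in $N$ variables. Fix integers $b\ge1$ and $D\ge2$, and set $M=2^b$, $\Lambda=16M$. After padding, $N=\kappa Bb$. Group the variables into blocks

$$u_{ij}\in\{0,\dots,M-1\},\qquad 1\le i\le\kappa,\quad 1\le j\le B,$$

and let $S_i=\sum_ju_{ij}\Lambda^{-j}\in[0,1]$.

A point of the polytope $\mathcal Q$ specifies a probability distribution for every set of at most $\max(D,l)$ blocks. The distributions must have consistent marginals, and each clause must hold with probability one. This polytope has polynomial size. If it is empty, the formula is unsatisfiable, so assume that it is not.

A point of $\mathcal Q$ assigns an expectation $\tilde{\mathbf E}$ to each function of at most $D$ blocks. By linearity, it assigns one to each polynomial of degree at most $D$. Put

$$\xi_{ij}=(u_{ij}-\tilde{\mathbf E}u_{ij})\Lambda^{-j},\qquad \xi_i=\sum_j\xi_{ij},\qquad \mathcal V=\sum_{i,j}\tilde{\mathbf E}\xi_{ij}^2 .$$

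If $u,u'$ are independent copies of an integer random variable, then

$$\mathbf E|u-\mathbf Eu|\le\mathbf E|u-u'|\le\mathbf E(u-u')^2=2\operatorname{Var}u.$$

Together with $|\xi_{ij}|\le M\Lambda^{-j}$, this yields

$$\tilde{\mathbf E}|\xi_{ij}\xi_{i'j'}|\le2M\Lambda^{j-j'}\,\tilde{\mathbf E}\xi_{ij}^2\qquad(j<j').$$

For $j=j'$, use $2|\xi_{ij}\xi_{i'j}|\le\xi_{ij}^2+\xi_{i'j}^2$. Since $4M/(\Lambda-1)\le1/2$, summation gives

$$\sum_i\tilde{\mathbf E}\xi_i^2\ge\frac{\mathcal V}2,\qquad
\big|\tilde{\mathbf E}[\xi_{i_1}\cdots\xi_{i_p}]\big|\le2\mathcal V\quad(2\le p\le D).\tag{A.1}$$

For $p>2$, we expanded the product and bounded each factor after the second by its supremum, using $\sum_jM\Lambda^{-j}\le1$.

A satisfying assignment gives a point of $\mathcal Q$ with $\mathcal V=0$. Suppose instead that the formula is unsatisfiable, and fix a point of $\mathcal Q$. Setting each block to a most likely value violates some clause. That clause holds with probability one, so one of its blocks differs from the chosen value with probability at least $1/l$. This block has variance at least $\frac12\Pr(u\ne u')\ge1/(2l)$. Therefore

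$$\mathcal V\ge v_0\doteq\Lambda^{-2B}/(2l)\quad\text{throughout }\mathcal Q.\tag{A.2}$$

**A.2. Fitting the polytope to the notch.** Fix a rational interior point $s^\circ$ of $[0,1]^\kappa$. Fix a rational matrix $A$ such that $A^\top\nabla^2q(s^\circ)A$ is entrywise within $1/(10\kappa^2)$ of $2I$. Fix a rational $\delta>0$, take $D>1+10/\delta$, and put $\varrho=2^{-\lceil\delta N\rceil}$. Since

$$\Lambda^{2B}=2^{(2N/\kappa)(1+4/b)}\le2^{10N},$$

we have $\varrho^{D+1}=o(\varrho^2v_0)$. From now on, $N$ is large.

By (2.1), values of $q$ can be computed by bisection from approximate values of $R$. Interpolate $Q(s)=q(s^\circ+\varrho As)$ at a fixed rational unisolvent set in the unit cube, using values accurate to $\varrho^{D+1}$. This produces, in polynomial time, a rational polynomial $p$ of degree at most $D$ whose coefficients are within $O(\varrho^{D+1})$ of the Taylor coefficients of $Q$. On the unit cube,

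$$|p-Q|=O(\varrho^{D+1}),\qquad\nabla^2p=\varrho^2A^\top\nabla^2q(s^\circ)A+O(\varrho^3),$$

and all higher derivatives of $p$ are $O(\varrho^3)$.

Let $\bar s=\tilde{\mathbf E}S$. Expanding $p$ around $\bar s$ and using (A.1), we get

$$\tfrac14\varrho^2\mathcal V\le\tilde{\mathbf E}p(S)-p(\bar s)\le O(\varrho^2\mathcal V).$$

Let $\tau=\varrho^2v_0/8$, and map $\mathcal Q$ affinely into the domain of the notch by

$$s=s^\circ+\varrho A\bar s,\qquad y=\tilde{\mathbf E}p(S)-\tau .$$

If the formula is satisfiable, some image point has $y\le q(s)$, and hence risk at least $c$. Otherwise, by (A.2), every image point has $y\ge q(s)+\tau/2$, and hence risk at most $c-a\tau/2$.

**A.3. Passing to an ambiguity set.** We have $\mathcal Q\subseteq[0,1]^J$, with $J$ polynomial in $N$, and an affine map $z\mapsto\pi(z)$ whose entries exceed a positive constant. Add $J$ scenarios with portfolio return $w_1$. Give them probabilities $(\beta/J)(1+\beta z_j)$, where $\beta>0$ is a small rational constant, and subtract their total from $\pi_1(z)$.

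The distribution of the portfolio return is unchanged. Since $z$ is an affine function of the new probabilities, the resulting ambiguity set is a polytope with an explicit description of polynomial size. The entrywise ratios of any two of its points are $1+O(\beta+\varrho)$, which justifies the last claim of Remark 1.

Evaluation to an accuracy

$$\epsilon=\Theta(\tau)=2^{-[(2/\kappa)(1+4/b)+2\delta]N-O(1)}$$

now decides satisfiability. Taking $l=3$ proves NP-hardness. If $\sigma<\kappa/2$, choose $b$ and $\delta$, independently of $l$, so that $\sigma[(2/\kappa)(1+4/b)+2\delta]<1$. An algorithm running in time $\mathrm{poly}(\mathrm{size})\,\epsilon^{-\sigma}$ would then contradict SETH. $\square$

## Appendix B. Proof of Proposition 3.2

By compactness, it suffices to maximize over the intersection of $\mathcal P$ with a small box around a given point of $\mathcal G$. A query is restricted to a box by setting it to $-\infty$ outside. If $R$ is constant on the box, one query suffices.

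Otherwise, choose affine coordinates $(s,y)$ centered at the point, with $\partial_yR<0$. Locally, $R\ge c$ is equivalent to $y\le q_c(s)$, where $q$ is smooth in $(c,s)$. The matrix $\nabla^2q_c$ has constant rank. Let $E_+$ and $E_-$ be its positive and negative spectral subspaces at the center, so that $\dim E_+\le\kappa(R,w)$. For $\theta=\theta_++\theta_-\in E\doteq E_+\oplus E_-$, consider the tangent planes

$$\ell_{c,\theta}(s)=q_c(\theta)+\nabla q_c(\theta)^\top(s-\theta).$$

At the center, $\theta=0$ is a critical point of $\theta\mapsto\ell_{c,\theta}(s)$, with Hessian $-\nabla^2q_c|_E$. Choose small balls $B_\pm\subset E_\pm$ and then a smaller box. By the implicit function theorem, $\ell$ has an interior saddle point $\theta(c,s)$, and it is strongly concave in $\theta_+$ and strongly convex in $\theta_-$.

At the saddle point, $\nabla^2q_c(\theta)(s-\theta)$ is orthogonal to $E$. This vector is zero, because $\nabla^2q_c(\theta)$ has rank $\dim E$ and its block on $E$ is invertible. A smooth function whose Hessian has constant rank on a convex open set has constant gradient along the affine subspaces in the kernel directions [10]. Hence the saddle value is $q_c(s)$, that is,

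$$q_c(s)=\max_{\theta_+\in B_+}m_{c,\theta_+}(s),\qquad m_{c,\theta_+}(s)\doteq\min_{\theta_-\in B_-}\ell_{c,\theta}(s).$$

Each $m_{c,\theta_+}$ is concave in $s$. Near the optimal $\theta_+$, it has uniformly bounded second derivatives in $\theta_+$, so a grid of spacing $\sqrt\epsilon$ in $B_+$ loses $O(\epsilon)$.

Maximize $m_{c,\theta_+}(s)-y$ for every grid point. A nonnegative value exhibits a point with $R\ge c$. If all values are negative, then $R\le c+O(\epsilon)$ on the part of $\mathcal P$ in the box. Bisection on $c$ finishes the proof. $\square$

## Appendix C. Proof of Theorem 4.1

**C.1. Two inequalities.** By the Kusuoka representation [12, 15], $R$ is a supremum of averages, over $\alpha\in(0,1]$, of the functions

$$\mathrm{CVaR}_\alpha(w,\pi)=\min_\theta\Big\{-\theta+\alpha^{-1}\sum_k\pi_k(\theta-w_k)_+\Big\}.$$

Let $e$ and $e'$ be vertices of $\Pi$ with the smallest and largest return, respectively. Each average is concave in $\pi$, takes values in $[-W,W]$, and attains its maximum $\bar R\doteq-\min_kw_k$ at $e$. It follows that

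$$R(w,\pi')\ge R(w,\pi)-2W\delta\qquad\text{if }\pi'\ge(1-\delta)\pi,\tag{C.1}$$

and that $R(w,(1-t)\pi+te)\ge(1-t)R(w,\pi)+t\bar R$. Monotonicity gives $\nabla R^\top(\pi-e')\ge0$. So, with $v=e-e'$, in the interior of a cell we have

$$\nabla R(w,\pi)^\top v\ge\bar R-R(w,\pi).\tag{C.2}$$

**C.2. The index detects quasi-concavity.** This step is a version of the second-order criterion of Crouzeix [6]. A smooth quasi-concave function has a negative semidefinite restricted Hessian. Since the interiors of the cells are dense, quasi-concavity in all of them implies $\kappa(R)=0$.

Conversely, suppose that on a segment $\pi^s$, $0\le s\le1$, in the interior of a cell, the minimum $c$ of $R$ is below both end values. Then $c<\bar R$. For small $\delta>0$, choose an interval around a minimizer on which $R\le c+\delta$, with equality at both ends.

By (C.2), $R(w,\pi^s-yv)$ decreases in $y\ge0$ at rate at least $(\bar R-c)/2$ on this interval, as long as the point stays in the cell. For small $\delta$, the equation $R(w,\pi^s-q(s)v)=c$ therefore defines a smooth function $q\ge0$ of size $O(\delta)$. It is positive at both ends and vanishes at the minimizer, so $q''>0$ somewhere.

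At that point, put $h=d\pi^s/ds-q'v$. Differentiating the equation twice gives

$$\nabla R^\top h=0,\qquad h^\top\nabla^2R\,h=q''\,\nabla R^\top v>0 .$$

Thus $\kappa(R)\ge1$. Case 2 now follows from Theorem 3.1 and Remark 1.

**C.3. The algorithm in case 1.** By linear programming, delete the scenarios whose probability vanishes throughout $\mathcal P$, and find a rational $p>0$ in $\mathcal P$. Put

$$\delta=\frac{\epsilon}{20W},\qquad \mathcal P'=(1-\delta)\mathcal P+\delta p\subseteq\mathcal P,\qquad\sigma=\delta\min_kp_k,$$

taking $W$ to be an integer. By (C.1), replacing $\mathcal P$ by $\mathcal P'$ loses at most $\epsilon/10$. Also by (C.1), $R$ is $(4W/\sigma)$-Lipschitz in the maximum norm on $\{\pi\ge\sigma/2\}$.

For each cell $C$ meeting $\mathcal P'$, choose a full-dimensional rational simplex $B$ of polynomial size in the interior of $C$. Set

$$\mathcal P_C=(1-\delta')(\mathcal P'\cap C)+\delta'B,\qquad\delta'=\frac{\sigma\epsilon}{40W}.$$

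This polytope lies in the interior of $C$ and has a polynomial-time separation oracle. The maximum of $R$ over it is within $\epsilon/10$ of the maximum over $\mathcal P'\cap C$. It contains a ball of radius $2^{-\mathrm{poly}(\mathrm{size})}$, and by the Lipschitz bound so does its set of $\epsilon/5$-optimal points.

Run the ellipsoid method on $\mathcal P_C$, recording the best value found. At a feasible center $\pi$, an approximate evaluation certifies either $R\ge\bar R-\epsilon/5$ or $R\le\bar R-\epsilon/10$. In the first case, stop. In the second, (C.2) gives $\|\nabla R\|\ge\epsilon/20$, so the direction of the gradient can be computed to polynomially many digits.

By quasi-concavity, all better points lie in the half-space $\nabla R^\top(\pi'-\pi)\ge0$. Until a center is $\epsilon/5$-optimal, sufficiently accurate cuts therefore retain the near-optimal ball above, with its radius halved. The volume bound for the ellipsoid method [8] gives such a center after polynomially many steps. Taking the best value over all cells solves the evaluation problem, and section 2.1 then solves the portfolio problem. $\square$

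## Appendix D. Proof of Theorem 5.1

**D.1. Quadratic and exponential penalties.** An affine term in $g$ changes $\Upsilon$ only by a constant. For quadratic $g$, the objective is concave in $\pi$.

Let $g(t)=Ae^{\alpha t}$, with $A>0$ and $\alpha\ne0$. The constants $A,\alpha$ can be computed from second differences of $g$. With $Z=\sum_k\pi_ke^{\alpha w_k}$, we have

$$e^{\alpha\mu}(\Upsilon-c)=AZ-\psi_c(\mu),\qquad\psi_c(\mu)=e^{\alpha\mu}(c+\gamma\mu),$$

$$\psi_c''(\mu)=e^{\alpha\mu}\big[\alpha^2(c+\gamma\mu)+2\alpha\gamma\big].$$

By Jensen's inequality, the worst-case value is at least $c_0=\max_{\mathcal P}(A-\gamma\mu)$. For $c\ge c_0$, we have $c+\gamma\mu\ge A$ on $\mathcal P$. If $A\alpha^2+2\alpha\gamma\ge0$, then $AZ-\psi_c(\mu)$ is concave on $\mathcal P$. Since $e^{\alpha\mu}$ lies between positive constants, bisection on $c$ gives a polynomial algorithm.

If $A\alpha^2+2\alpha\gamma<0$, take three distinct rational returns close to one another. Then $(\mu,Z)$ are affine coordinates on $\Pi$. Along each level curve, $c+\gamma\mu$ is close to $A$, so $\psi_c''<0$. As $\Upsilon$ increases with $Z$, its index is at least one, and Theorem 3.1 applies.

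**D.2. Four returns.** Suppose now that $g$ is neither quadratic nor exponential plus affine. Then $1,t,g,g'$ are linearly independent on every set of differentiability points of full measure. Indeed, a dependence not involving $g'$ makes $g$ affine. Any other gives $g'=\alpha g+b_1t+b_0$ almost everywhere, whose absolutely continuous solutions have just been excluded.

Choose differentiability points $t_1<0<t_2$ and $t_3,t_4$ for which the vectors $(1,t_k,g(t_k),g'(t_k))$ are independent. Choose a probability vector $\pi^\circ>0$ with $\sum_k\pi_k^\circ t_k=0$.

Fix a small rational $\tau>0$. Let $G_0,C_0$ be rationals within $\tau$ of $\sum_k\pi^\circ_kg(t_k)$ and $\sum_k\pi_k^\circ g'(t_k)$. Choose rational intervals $J_k\ni t_k$, of a common length at most $\tau$, on which all slopes of $g$ are within $\tau$ of $g'(t_k)$. If $g$ is $C^\infty$ outside a finite set, choose the points and intervals to avoid that set.

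Next, we locate in each $J_k$ a short interval where $g$ is nearly affine. Divide $J_k$ into $3\cdot2^m+1$ cells of length $\varrho$. Let $\sigma_0\le\sigma_1\le\cdots$ be the secant slopes on these cells, and fix computable approximations $\tilde\sigma_i$ with error at most $\varrho$.

Bisect the range of indices divisible by three, always keeping the half with the smaller increase of $\tilde\sigma$. After $m$ steps, we obtain $i$ with $\sigma_{i+3}-\sigma_i=O(\varrho)$. Let $w_k$ be the common endpoint of cells $i+1$ and $i+2$. Set $d_k=\tilde\sigma_i$, and let $g_k$ be a rational within $\varrho^2$ of $g(w_k)$. The convex functions

$$e_k(s)\doteq g(w_k-\varrho s)-g_k+\varrho s\,d_k,\qquad0\le s\le1,$$

have values and slopes of size $O(\varrho^2)$. The construction takes time polynomial in $m$.

Define $\pi(s,y)$ by the linear equations

$$\sum_k\pi_k=1,\qquad\sum_k\pi_kw_k=\varrho s,\qquad\sum_k\pi_kd_k=C_0-\frac{\tau s}4,$$

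$$\sum_k\pi_kg_k=G_0+\varrho s(C_0+\gamma)-\varrho\tau y .$$

For sufficiently small fixed $\tau$ and all large $m$, the matrix of this system has a uniformly bounded inverse. The solution is close to $\pi^\circ$ on $[0,1]\times[-1,1]$, and $\partial_s\pi=O(1)$, $\partial_y\pi=O(\varrho)$. Substitution gives

$$\Upsilon(w,\pi(s,y))=G_0+\varrho\tau H(s,y),\qquad
H=\frac{s^2}4-y+\frac1{\varrho\tau}\sum_k\pi_k(s,y)e_k(s).\tag{D.1}$$

The last term of $H$ is $O(\varrho)$.

**D.3. NP-hardness.** Use the polytope of section A.1 with $\kappa=b=1$, $D=2$, and $l=3$. Set $s=\tilde{\mathbf E}S$ and $y=\tilde{\mathbf E}S^2/4$, both in $[0,1]$. A satisfying assignment gives $y=s^2/4$. If there is none, (A.1) and (A.2) give $y\ge s^2/4+v_0/8$ everywhere, where $v_0=2^{-10N}/6$.

Take $m=11N$, so that $\varrho=o(v_0)$. By (D.1), the worst-case values in the two cases are separated by a gap of order $\varrho v_0$. Section A.3 turns this into an evaluation instance with four distinct returns.

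**D.4. A notch.** Now fix a large $m$. Suppose first that the $e_k$ are smooth. Since $\pi_ke_k''\ge0$, differentiating (D.1) gives

$$H_y=-1+O(\varrho),\quad H_s=O(1),\quad H_{sy}=O(\varrho),\quad H_{yy}=0,\quad H_{ss}\ge\tfrac12-O(\varrho).$$

The equation $H(s,q(s))=0$ therefore defines a function with $|q|\le1/2$ and

$$q''=-\frac{H_{ss}+2H_{sy}q'}{H_y}\ge\frac14 .$$

For general $e_k$, apply this to their Bernstein polynomials, which preserve convexity and the bounds on values and slopes. The resulting functions $q$ converge uniformly, and their limit is strongly convex.

Thus (2.1) holds with $c=G_0$ and $a=\varrho\tau/2$. The notch is smooth when $g$ is $C^\infty$ outside a finite set. Theorem 3.1 gives the remaining claims. $\square$
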